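\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Learning in Place: Statistical Query Classes\\ Need No Memory Beyond the Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steinhardt, Valiant and Wager asked whether a class can be learned efficiently within the memory that it takes to represent one of its members. Parities cannot. For classes that are learnable from statistical queries, their simulation exceeds this memory by a logarithmic factor.
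We show that, when the distribution is known, no extra memory is needed at all. Every such class $\cH$ is learned from polynomially many examples by a randomized rule whose only state is its current hypothesis in $\cH$. Like the Perceptron, the rule has no clock, changes its hypothesis only after a mistake, and can be started anywhere.
We also prove a converse, which gives a characterization: a class is learnable from statistical queries if and only if each of its subclasses is learnable in this way.
\end{abstract}

\section{Introduction}
A device that can store a model is not necessarily able to train it. Training usually keeps something next to the model, such as past examples, counters, or more precise copies of the weights. The Perceptron \cite{rosenblatt} is the classical exception, since it remembers only its current hypothesis. Steinhardt, Valiant and Wager \cite{svw} asked how general this behavior is:
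\begin{quote}
``If a concept class can be represented with a certain amount of memory, can it be efficiently learned with the same amount of memory?''
\end{quote}
For parities the answer is negative \cite{raz16}. Most other classes that we know how to learn are learnable from statistical queries (SQ) \cite{kearns}. If $q$ queries of tolerance $\tau$ suffice for a class $\cH$ under a known distribution, then $O(\log|\cH|\cdot\log(q/\tau))$ bits of memory suffice \cite{svw}. This leaves the question open for SQ classes, even if ``the same'' is read as ``up to a constant factor''.

In this paper we give a positive answer for all these classes, under the strictest reading. We say that a learner works \emph{in place} if its memory states are the hypotheses of $\cH$ themselves and its update rule does not depend on time. Such a learner has exactly $|\cH|$ states, and whatever it remembers is also what it predicts. We prove that every SQ-learnable class can be learned in place from polynomially many examples. The same then holds for all its subclasses, and we prove that this property characterizes SQ learnability.

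As in the works cited above, the resources we count are examples and the memory kept between examples. Our general rule need not be efficiently computable.

\subsection{Learning in Place: a few Examples}

\textbf{Halfspaces and their Subclasses.}
The Perceptron's guarantee needs a margin, and its weight vector holds more information than the function it defines. We obtain, for every known distribution on the Boolean cube, a rule that needs no margin and remembers only the function. If the target is promised to be a decision list or a sparse halfspace, the rule can be kept inside that subclass.

\textbf{Codes.}
Let $\cH$ be any set of strings of length $n$. The learner holds one of them and is told a random position in which it differs from the target. It must then move to a string of $\cH$ and forget everything else. For every $\cH$, polynomially many moves suffice in expectation.

\textbf{Perceptrons with Binary Weights.}
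Algorithms for training $\pm1$ weights normally keep a hidden many-valued variable behind each weight. For the uniform distribution we give an explicit polynomial-time rule that keeps the $n$ weights and nothing else.

\subsection{Intuition for the General Rule}
An SQ learner gives a search tree over the class. Each node holds a set of candidates and splits it by comparing one expectation with a threshold. The comparison needs a counter, and the counter needs states. If we stop splitting once a set has polynomial size, then all the counters together have fewer than $|\cH|$ states. We can therefore give each counter state a hypothesis as its \emph{name}, and finish the search by guessing.

The difficulty is that a name may itself be the target, in which case the learner has to stay there. We arrange this by moving only after a mistake. But now the counter does not see examples from the distribution. It sees counterexamples to its current name, and their distribution changes whenever the counter moves. The normalizing factor is the error of the name, which the learner does not know.

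What survives is a sign. The counterexamples to $h$ reveal whether the expectation of a query is larger for the target or for $h$. We therefore name each counter by hypotheses whose own expectations lie at its threshold. The unknown normalization then affects how fast the counter drifts, and never in which direction.

This procedure fails for targets that lie close to a threshold, including the names themselves. We make sure that these are at most half of the class, build a second tree for them, and continue. Hall's theorem lets all the trees share the single supply of names.

\subsection{Informal Summary of our Results}
\begin{enumerate}
\item Every class that is SQ-learnable under a known distribution has a mistake-driven in-place rule with polynomial sample complexity (Theorem~\ref{thm:main}).
\item A class that is not SQ-learnable has subclasses for which polynomially many examples require memory far above the representation length (Theorem~\ref{thm:converse}).
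\item Hence three properties coincide: SQ learnability, learnability of all subclasses in place, and learnability of all subclasses with a constant-factor memory overhead (Corollary~\ref{cor:char}).
\item Perceptrons with binary weights can be learned in place, exactly and in polynomial time, under the uniform distribution (Theorem~\ref{thm:binary}).
\end{enumerate}

\subsection{Paper Outline}
Section~\ref{sec:related} surveys earlier work. Section~\ref{sec:rule} defines the model and constructs the rule. Its guarantees and the characterization are stated in Section~\ref{sec:classes}, and Section~\ref{sec:examples} treats the three examples. The proofs are collected in the Appendix.

\section{Related Work}\label{sec:related}
The closest result is the simulation of \cite{svw} quoted above. Gonen, Lovett and Moshkovitz \cite{glm} combine it with boosting. They use $O(\log|\cH|\cdot\log(d/\eps))$ bits when the SQ dimension is at most $d$ under all nearby distributions. Moshkovitz and Tishby \cite{mt} use $O(\alpha^{-2}\log|\cH|)$ bits when every set of hypotheses is either \emph{tight} or \emph{separable} with parameter $\alpha$. Feldman \cite{feldman17} gives a simulation with an incomparable memory bound, which is polynomial in $1/\tau$. All these learners keep a working memory apart from the hypothesis.

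Our search trees use a form of the tight-or-separable alternative of \cite{mt}. We derive it by answering queries according to the majority of the candidates, as in \cite{svw}. Cutting a set where few points lie is a standard device, used for example in nearest neighbor search \cite{indyk}. The new part of the construction is running the search on the hypotheses themselves, from their own mistakes.

Memory lower bounds for broad families of classes appear in \cite{mm,raz17,grt}. The work \cite{glm} uses them to show that bounded-memory learning and SQ learning agree in a certain range of parameters. Our converse is an adaptation of known tools. It combines the strong SQ dimension of Sz\"or\'enyi \cite{szorenyi} and Feldman \cite{feldman12} with the moment method of Raz \cite{raz17} and Garg, Raz and Tal \cite{grt}. We need the latter for functions that are nearly orthogonal only after a common center is subtracted, so we give a full proof.

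Learners that remember only their last hypothesis have a long history. They appear as iterative learners in inductive inference \cite{lz}, and as memoryless learners in language acquisition \cite{nb}. Testing one hypothesis after another needs little space \cite{afhm}, but it can take a number of examples comparable to $|\cH|$. General simulations by evolution \cite{feldman08} and by gradient descent \cite{as} do store their state in the model, but they enlarge the model to make room for it. Angluin and Dohrn \cite{ad} learn any finite class from $O(\log|\cH|)$ random counterexamples, keeping track of all consistent hypotheses. Our rule is a learner with no memory in their model. Outside of learning, implicit data structures \cite{ms} and catalytic computation \cite{catalytic} also make use of storage that is already occupied.

\section{A General In-Place Rule}\label{sec:rule}
Let $\cH$ be a finite class of functions $\cX\to\{-1,1\}$, and let $\cD$ be a known distribution on $\cX$. Write $\dist(f,h)=\Pr_{x\sim\cD}[f(x)\ne h(x)]$. The learner receives independent examples $(x,f(x))$ with $x\sim\cD$, where $f\in\cH$ is the unknown target.

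\begin{definition}[in-place rule]
An \emph{in-place rule} for $\cH$ assigns a probability distribution $U(h,x,y)$ on $\cH$ to every $h\in\cH$ and every labeled example $(x,y)$. From an initial $h_0\in\cH$, it draws $h_{t+1}$ from $U(h_t,x_{t+1},y_{t+1})$ using fresh randomness. The rule is \emph{mistake-driven} if $h_{t+1}=h_t$ whenever $h_t(x_{t+1})=y_{t+1}$.
\end{definition}

A \emph{query} is a function $\phi:\cX\times\{-1,1\}\to[0,1]$. Its \emph{value} at $f$ is $\phi(f)=\E_{x\sim\cD}[\phi(x,f(x))]$. Let $q\ge1$ and $\tau,\eps\in(0,1]$. A \emph{$(q,\tau,\eps)$-SQ learner} is a deterministic algorithm that asks $q$ adaptive queries and outputs a function $g:\cX\to\{-1,1\}$, not necessarily in $\cH$. If $f\in\cH$ and each answer is within $\tau$ of the value at $f$, then $\dist(f,g)\le\eps$ must hold. Randomized SQ learners can be made deterministic at polynomial cost (Claim~\ref{clm:derand}).

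For the rest of this section fix such a learner, and put
\[
L=\lfloor\log_2|\cH|\rfloor+1,\qquad \Lambda=8qL,\qquad \gamma=\frac{\tau}{64\Lambda}.
\]
Here $L$ will bound the number of trees, $\Lambda$ will bound their depth, and $\gamma$ is the margin of a comparison. Let $0<\eta\le1/(2\Lambda)$ be a failure probability, to be fixed later, and put
\[
k=\left\lceil\frac{8\ln(1/\eta)}{\gamma^2}\right\rceil,\qquad R=\lceil1/\gamma\rceil k^2L,\qquad B=16\Lambda R .
\]

\subsection*{Tests that run on mistakes}
A \emph{test} consists of a query $\phi$, a threshold $\theta$, and distinct hypotheses $h_{j,c}$ for $0\le c\le j<k$, called its \emph{names}. We require
\[
\theta\le\phi(h_{j,c})\le\theta+\gamma .
\]
The test starts at its \emph{entry} $h_{0,0}$. When the current name $h=h_{j,c}$ errs on $(x,y)$, the test tosses a coin whose probability of heads is
\begin{equation}\label{eq:coin}
\frac{1+\phi(x,y)-\phi(x,h(x))}{2}.
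\end{equation}
Let $c'=c+1$ on heads and $c'=c$ on tails. If $j+1<k$, the test moves to $h_{j+1,c'}$. Otherwise it answers \emph{high} if $c'\ge k(1/2+\gamma/4)$, and \emph{low} if not.

\begin{claim}\label{clm:test}
Start a test at its entry. If $\phi(f)\le\theta$, it answers high with probability at most $\eta$. If $\phi(f)\ge\theta+2\gamma$, it answers low with probability at most $\eta$. Almost surely it either answers or reaches a name at distance zero from $f$.
\end{claim}

Candidates for the names are obtained by \emph{trimming} a set $C$ along $\phi$. This means removing its $R$ members of largest value, with ties broken arbitrarily.

\begin{claim}\label{clm:trim}
Let $|C|>R$, and let $C'$ be the result of trimming $C$ along $\phi$. There are a threshold $\theta\le\max_{h\in C}\phi(h)$ and a set $Z\subseteq C\setminus C'$ of size $k^2L$ such that all values on $Z$ lie in $[\theta,\theta+\gamma]$ and all values on $C'$ are at most $\theta$.
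\end{claim}

Thus each trimming defines a test $(\phi,\theta)$. Its names will be chosen from $Z$, which we call its \emph{pool}.

\subsection*{The search trees}
The SQ learner is used only through the next claim.

\begin{claim}\label{clm:median}
For every nonempty $T\subseteq\cH$ there are queries $\phi_1,\dots,\phi_{2q}$, numbers $a_1,\dots,a_{2q}$, and a function $g$ such that:
\begin{enumerate}
\item for each $i$, at least half of the members $h\in T$ have $\phi_i(h)\le a_i$;
\item every $f\in\cH$ that has $\phi_i(f)\le a_i+\tau$ for all $i$ satisfies $\dist(f,g)\le\eps$.
\end{enumerate}
\end{claim}

We grow a tree whose nodes are nonempty subsets of $\cH$, starting from a given root. A node $T$ with $|T|<B$ is a \emph{small leaf}. To any other node we apply Claim~\ref{clm:median}, and there are two cases.

\textbf{$T$ is separable:} for some $i$, at least $|T|/(8q)$ members of $T$ have $\phi_i(h)>a_i+\tau/2$. Divide $(a_i,a_i+\tau/2]$ into $16\Lambda$ intervals of length $2\gamma$. One of them, say $(u,u+2\gamma]$, contains the values of at most $|T|/(16\Lambda)$ members of $T$. The \emph{high child} of $T$ is $\{h\in T:\phi_i(h)>u+2\gamma\}$. The \emph{low child} is obtained by trimming $\{h\in T:\phi_i(h)\le u\}$ along $\phi_i$. This trimming defines the test of $T$.

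\textbf{$T$ is tight:} there is no such $i$. Then $T$ is a leaf. Take
\[
C=\{h\in T:\phi_i(h)\le a_i+\tau/2\text{ for all }i\}
\]
and trim it along $\phi_1$, then along $\phi_2$, and so on up to $\phi_{2q}$. This defines $2q$ tests, which we arrange in a cycle.

A small leaf \emph{retains} all its members. A tight leaf retains what is left of $C$ after the trimmings. The root of the first tree is $\cH$. The root of each further tree is the set of hypotheses that have not yet been retained, and we stop when this set is empty.

\begin{claim}\label{clm:forest}
The construction is well defined and produces at most $L$ trees, each of depth less than $\Lambda$. Every hypothesis is retained by exactly one leaf. Moreover, the names of all tests can be chosen from their pools so that no hypothesis is used twice.
\end{claim}

\subsection*{The update}
The \emph{entry} of a separable or tight node is the entry of its first test. To \emph{restart}, choose one of the trees uniformly at random. If its root is a small leaf, move to a uniformly random member of the root. Otherwise move to the entry of the root.

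The rule is given in Algorithm~\ref{alg:main}. By Claim~\ref{clm:forest}, a name determines its tree, its node, its test and its counter. So the rule needs no input other than $h$ and the example.

\begin{algorithm}[ht]
\caption{General In-Place Rule}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} current hypothesis $h$, example $(x,y)$
\STATE if $h(x)=y$, keep $h$ and stop
\STATE with probability $1/2$, keep $h$ and stop \label{line:lazy}
\IF{$h$ is not a name}
\STATE restart \label{line:exit1}
\ELSE
\STATE make one step of the test that $h$ belongs to; if the test does not answer, stop
\STATE let $T$ be the node of this test
\IF{$T$ is tight}
\STATE on low, move to the entry of the next test in the cycle
\STATE on high, restart \label{line:exit2}
\ELSE
\STATE let $T'$ be the low or the high child of $T$, according to the answer
\STATE if $T'$ is not a small leaf, move to its entry
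\STATE otherwise restart or move to a uniform member of $T'$, with probability $1/2$ each \label{line:exit3}
\ENDIF
\ENDIF
\end{algorithmic}
\end{algorithm}

A wrong guess in Line~\ref{line:exit3} may land in the middle of an unrelated test. The analysis allows for this, because it makes no assumption on the starting state. In a tight leaf the rule repeats the tests for as long as they answer low. All the names of the leaf are close to the targets that it retains, so the rule predicts well during this time.

\section{Classes Learnable in Place}\label{sec:classes}
Our main theorem describes the performance of Algorithm~\ref{alg:main}.

\begin{theorem}\label{thm:main}
Suppose that $\cH$ has a $(q,\tau,\eps)$-SQ learner under $\cD$, and let $\delta\in(0,1/2]$. There are a mistake-driven in-place rule for $\cH$ and a number
\[
W=O\!\left(\frac{q^9L^{11}}{\tau^7}\,\log^3\frac{qL}{\tau\eps\delta}\right),\qquad L=\lfloor\log_2|\cH|\rfloor+1,
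\]
such that the following hold for every target $f\in\cH$ and every $h_0\in\cH$.
\begin{enumerate}
\item For every $s$, the expected number of times $t<s$ with $\dist(h_t,f)>2\eps$ is at most $W/\eps+\delta s$.
\item For every $t\ge16W^2/(\eps^2\delta^4)$ we have $\Pr[\dist(h_t,f)>2\eps]\le\delta$.
\item If distinct members of $\cH$ are more than $2\eps$ apart, the rule reaches $f$ after at most $W/\eps$ examples in expectation, and never leaves it.
\end{enumerate}
\end{theorem}

We did not optimize the exponents. Since $h_0$ is arbitrary, the rule also recovers by itself when the target changes.

In the converse we allow much more general learners. A \emph{branching program} of length $m$ and width $S$ reads $m$ examples and is in one of at most $S$ states at each time. Its transitions may be randomized and may depend on time. Its output is any function $\cX\to\{-1,1\}$ chosen from the final state.

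\begin{theorem}\label{thm:converse}
Let $c,m\ge1$ be integers, let $\eps\in(0,1]$, and put $d=\max\{(100m)^{36c+27},\lceil2/\eps\rceil\}$. At least one of the following holds.
\begin{enumerate}
\item $\cH$ has a $(17d^3,\,1/(32d),\,\eps)$-SQ learner.
\item There is a subclass $G\subseteq\cH$ of size $d$ with the following property. For a uniformly random target in $G$, every branching program of length $m$ and width $|G|^c$ achieves error at most $\eps/8$ with probability less than $1/10$.
\end{enumerate}
\end{theorem}

Together the two theorems give the characterization.

\begin{corollary}\label{cor:char}
Let $(\cH_n,\cD_n)$ be a sequence of classes and distributions with $\log|\cH_n|\le\poly(n)$. The following are equivalent, where the polynomials do not depend on the subclass.
\begin{enumerate}
\item For every $\eps$, the class $\cH_n$ has a $(q,\tau,\eps)$-SQ learner with $q,1/\tau\le\poly(n,1/\eps)$.
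\item For all $\eps,\delta$, every nonempty $G\subseteq\cH_n$ is learned to error $\eps$, with probability $1-\delta$, by a mistake-driven in-place rule for $G$ from $\poly(n,1/\eps,1/\delta)$ examples.
\item There is a constant $c$ such that, for every $\eps$, every nonempty $G\subseteq\cH_n$ is learned to error $\eps$, with probability $2/3$, from $\poly(n,1/\eps)$ examples and with $c\log_2|G|$ bits of memory.
\end{enumerate}
\end{corollary}

Indeed, an SQ learner for $\cH_n$ is also one for $G$, so Theorem~\ref{thm:main} gives $1\Rightarrow2$. Taking $c=1$ gives $2\Rightarrow3$, and Theorem~\ref{thm:converse} gives $3\Rightarrow1$.

The quantifier over subclasses is needed, because a class can be padded with scratch space. Take the parities on $n$ bits, add $n(n+1)$ points of probability zero, and allow all labelings of the new points. These labels can hold a system of $n$ linear equations, so Gaussian elimination runs in place. Yet the class is not SQ-learnable \cite{kearns}.

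Noiseless labels are needed as well. Suppose that $|\cH|=2$ and that labels are flipped with probability $\beta\in(0,1/2)$. An in-place rule is then a two-state automaton. By the bound of Hellman and Cover \cite{hc}, for one of the targets it holds the wrong hypothesis at least a $\beta$ fraction of the time in the long run.

\section{Learning in Place: Examples}\label{sec:examples}

\subsection{Halfspaces and their Subclasses}
There are $2^{O(n^2)}$ halfspaces on $\{-1,1\}^n$. Under any distribution they can be learned to error $\eps$ from $\poly(n,1/\eps)$ statistical queries of tolerance $1/\poly(n,1/\eps)$ \cite{bfkv,dv}. Claim~\ref{clm:derand} and Theorem~\ref{thm:main} give the following.

\begin{corollary}
For every known distribution on $\{-1,1\}^n$, every class of halfspaces is learned by a mistake-driven in-place rule from $\poly(n,1/\eps,1/\delta)$ examples.
\end{corollary}

This covers decision lists, halfspaces with any prescribed set of allowed weights, and halfspaces with $r$ relevant variables. In the last case the entire state has $O(r\log n+r^2)$ bits, which can be far less than one example.

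\subsection{Codes}
Let $\cD$ be uniform on $\cX=\{1,\dots,n\}$, so that $\cH$ is an arbitrary set of strings. The $n$ queries $\one[x=i,\,y=1]$ with tolerance $1/(3n)$ determine the target. Distinct strings are at distance at least $1/n$, so the last part of Theorem~\ref{thm:main} applies with $\eps=1/(3n)$.

\begin{corollary}
Every $\cH\subseteq\{-1,1\}^n$ has a mistake-driven in-place rule that reaches any target from any starting point after $\poly(n)$ uniform examples in expectation. The polynomial does not depend on $\cH$.
\end{corollary}

When $\cH$ is the whole cube one simply corrects the wrong position. When $\cH$ is a code of large distance, every move changes a constant fraction of the positions, and no record is kept of which ones were checked.

\subsection{Perceptrons with Binary Weights}
Let $n$ be odd, let $\cD$ be uniform on $\{-1,1\}^n$, and consider the functions $h_w(x)=\sign(w\cdot x)$ with $w\in\{-1,1\}^n$. Kinzel and Urbanczik \cite{ku} studied on-line learning of this class in the thermodynamic limit, and reached a negative conclusion for learners with two-valued weights. Later algorithms attach a hidden variable to each weight \cite{bbbz,cbd}. Our rule differs from those usually considered in this literature. It treats the coordinates and the signs asymmetrically, and it uses many more than $O(n)$ examples.

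Put $\gamma=1/\sqrt{2n}$, $k=\lceil16n\ln(2n)\rceil$ and $b=\lceil\log_2(nk^2)\rceil$, and assume that $n$ is large enough that $b<n$. The last $b$ weights take part in every prediction, but they also serve as a \emph{register}. The register encodes triples $(i,j,c)$ with $1\le i\le n-b$ and $0\le c\le j<k$. To \emph{end a sweep} means to write into it either $(1,0,0)$ or $b$ uniformly random signs, with probability $1/2$ each. After a mistake on $(x,y)$ the rule acts as follows.
\begin{enumerate}
\item If the register does not encode a triple, end the sweep and stop. Otherwise read $(i,j,c)$ and let $c'=c+\one[yx_i\ne w_i]$.
\item If $j+1<k$, write $(i,j+1,c')$ and stop.
\item Flip $w_i$ if $c'\ge k(1/2+\gamma/4)$. Then write $(i+1,0,0)$ if $i<n-b$, and end the sweep if $i=n-b$.
\end{enumerate}

\begin{theorem}\label{thm:binary}
From any initial weights, this rule reaches the target weights after $O(n^{11/2}\log^3n)$ examples in expectation, and stays there. Each update takes polynomial time and changes $O(\log n)$ weights.
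\end{theorem}

\section{Discussion and Open Questions}
We showed that, under a known distribution, the memory that holds one hypothesis is enough for learning any SQ class. We also showed that these are the only classes for which this remains true in every subclass.

Several problems are left. Our rule tosses coins, and we do not know whether a deterministic in-place rule always exists. The polynomial in Theorem~\ref{thm:main} is large, and it would be useful to know the true cost in examples of giving up all working memory. We have not characterized in-place learnability of a single class, without the quantifier over subclasses. Finally, it is natural to ask which other classes have rules that are computable in polynomial time, starting with all halfspaces under the uniform distribution.

\appendix
\section{Outline}
Section~\ref{apx:rule} proves the claims of Section~\ref{sec:rule} and Theorem~\ref{thm:main}. Section~\ref{apx:converse} proves Theorem~\ref{thm:converse}, and Section~\ref{apx:binary} proves Theorem~\ref{thm:binary}. Section~\ref{apx:derand} deals with randomized SQ learners.

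\section{Correctness of the general rule}\label{apx:rule}

\subsection{Tests and pools}
\begin{proof}[Proof of Claim~\ref{clm:test}]
Let $h$ be the current name and suppose that $\dist(f,h)>0$. The difference $\phi(x,f(x))-\phi(x,h(x))$ vanishes wherever $h$ is correct. Hence, given the past and given that a mistake occurs, the coin \eqref{eq:coin} shows heads with probability
\[
\frac12+\frac{\phi(f)-\phi(h)}{2\,\dist(f,h)} .
\]
If $\phi(f)\le\theta$, this is at most $1/2$ for every name. If $\phi(f)\ge\theta+2\gamma$, it is at least $1/2+\gamma/2$ for every name.

We can therefore couple the tosses with $k$ independent tosses of bias $1/2$ that dominate them in the first case, and with $k$ independent tosses of bias $1/2+\gamma/2$ that they dominate in the second. By Hoeffding's inequality, the wrong answer has probability at most $\exp(-2k(\gamma/4)^2)\le\eta$. Finally, a name at positive distance from $f$ errs eventually, and the test answers after $k$ steps.
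\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:trim}]
Sort the $R$ removed hypotheses by value, and cut the list into $\lceil1/\gamma\rceil$ consecutive blocks of size $k^2L$. All values lie in $[0,1]$, so in some block the largest and the smallest value differ by at most $\gamma$. Let $Z$ be this block and let $\theta$ be its smallest value. No member of $C'$ has a larger value than a removed hypothesis, so all values on $C'$ are at most $\theta$.
\end{proof}

\subsection{The trees}
\begin{proof}[Proof of Claim~\ref{clm:median}]
Run the SQ learner, and answer its $i$th query $\phi_i$ by a median $a_i$ of the values of $\phi_i$ on $T$. Thus at least half of these values are at most $a_i$, and at least half are at least $a_i$. Let $g$ be the output. For $i\le q$ put $\phi_{q+i}=1-\phi_i$ and $a_{q+i}=1-a_i$. The first property holds by the choice of the medians. If $f$ satisfies all $2q$ inequalities, then $|\phi_i(f)-a_i|\le\tau$ for all $i\le q$. So the answers were valid for $f$, and $\dist(f,g)\le\eps$.
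\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:forest}]
\textit{The trimmings are possible.} At a separable node, the trimmed set has at least $|T|/2\ge B/2>R$ members, since $u\ge a_i$. At a tight node, $|C|\ge|T|-2q\cdot|T|/(8q)=3|T|/4>2qR$.

\textit{Depth.} The children of a separable node are disjoint. The high child has between $|T|/(8q)$ and $|T|/2$ members. So both children are nonempty and have at most $(1-1/(8q))|T|$ members. A node at depth $\Lambda$ would have at most $|\cH|e^{-L}<1$ members, so there is no such node.

\textit{Number of trees.} Consider a tree with root $G$. A separable node $T$ loses at most
\[
\frac{|T|}{16\Lambda}+R\le\frac{|T|}{8\Lambda}
\]
members, in the sense that they belong to neither child. Nodes at the same depth are disjoint, so all separable nodes together lose at most $|G|/8$ members. A tight leaf $T$ fails to retain at most $|T|/4+2qR\le(1/4+1/64)|T|$ members, and the leaves are disjoint. Thus the tree retains more than half of $G$. Since $2^L>|\cH|$, nothing is left after $L$ trees. A retained hypothesis does not enter later trees, so it is retained exactly once.

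\textit{Names.} A pool consists of hypotheses removed in one trimming, and these appear in no later trimming of the same tree. So the pools of a tree are pairwise disjoint, and each hypothesis lies in at most $L$ pools overall. Each pool has size $k^2L$. Hence any $j$ pools together contain at least $jk^2$ hypotheses. By Hall's theorem, applied to $k^2$ copies of each pool, the pools have pairwise disjoint subsets of size $k^2$. A test needs only $k(k+1)/2\le k^2$ names.
\end{proof}

The next claim describes how an arbitrary target behaves in the trees.

\begin{claim}\label{clm:behavior}
Let $f\in\cH$.
\begin{enumerate}
\item Let $(\phi,\theta)$ be the test of a separable node. If $f$ is in the low child, then $\phi(f)\le\theta$. If $f$ is in the high child, then $\phi(f)\ge\theta+2\gamma$.
\item In every tight leaf, either all names are within $2\eps$ of $f$, or some test $(\phi,\theta)$ has $\phi(f)\ge\theta+2\gamma$.
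\item If a tight leaf retains $f$, then all its names are within $2\eps$ of $f$, and all its tests have $\phi(f)\le\theta$.
\end{enumerate}
\end{claim}
\begin{proof}
The first part follows from Claim~\ref{clm:trim}, which also gives $\theta\le u$.

In a tight leaf all names lie in $C$, so they are within $\eps$ of $g$ by Claim~\ref{clm:median}. If $\phi_i(f)\le a_i+\tau$ for all $i$, then $f$ is also within $\eps$ of $g$, and hence within $2\eps$ of each name. Otherwise $\phi_i(f)>a_i+\tau$ for some $i$. The threshold of the $i$th test is at most $a_i+\tau/2$, and $2\gamma\le\tau/2$. This proves the second part.

A retained $f$ lies in $C$ and survives every trimming, which gives the third part.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix the target $f$. Call a hypothesis \emph{bad} if its distance from $f$ exceeds $2\eps$. Call it a \emph{home state} if its distance from $f$ is zero, or if it is the entry of a tight leaf that retains $f$. Put
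\[
W=32k\Lambda LB .
\]

\begin{claim}\label{clm:home}
From any initial hypothesis, the expected time spent at bad hypotheses before the first arrival at a home state is at most $W/\eps$.
\end{claim}
\begin{proof}
Call a round \emph{active} if Algorithm~\ref{alg:main} gets past Line~\ref{line:lazy}. A \emph{visit} starts at time zero or after an active round, and ends with the next active round. A visit to a bad $h$ has expected length $2/\dist(f,h)<1/\eps$. So it suffices to bound the expected number of bad visits by $W$. Line~\ref{line:lazy} does not change the distribution of the example in an active round, so Claim~\ref{clm:test} applies to the tests as the rule runs them.

Call an active round an \emph{exit} if it restarts in Line~\ref{line:exit1} or Line~\ref{line:exit2}, or makes the random choice in Line~\ref{line:exit3}. The exits divide the run into \emph{episodes}. An episode may last forever.

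\textit{Cost of an episode.} An episode that starts at a hypothesis that is not a name has one visit. Any other episode descends in one tree, making at most $k\Lambda$ visits to separable nodes. It may then spend time in one tight leaf. If this leaf has no bad name, it adds no bad visits. Otherwise, by Claims~\ref{clm:behavior} and~\ref{clm:test}, a pass through the cycle that starts at the entry of the leaf is completed without an exit with probability at most $\eta\le1/2$. A pass has at most $2qk$ visits. Allowing for one initial partial pass, the leaf adds at most $6qk\le k\Lambda$ visits in expectation. So an episode has at most $2k\Lambda$ bad visits in expectation, wherever it starts.

\textit{Progress.} At each exit, with probability at least $1/(2L)$, the rule restarts in the tree that retains $f$. If the root of this tree is a small leaf, the next state is $f$ with probability at least $1/B$.

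Otherwise the rule starts at the entry of the root. By Claims~\ref{clm:behavior} and~\ref{clm:test}, with probability at least $1-\Lambda\eta\ge1/2$ no test sends it off the path to the leaf that retains $f$. In that case one of three things happens. The rule meets a name at distance zero from $f$, or it arrives at the entry of the tight leaf that retains $f$, or it makes the choice of Line~\ref{line:exit3} for the small leaf that contains $f$. The first two are arrivals at a home state. The third leads to $f$ with probability at least $1/(2B)$.

Now group the episodes into consecutive pairs. Whatever its initial state, a pair ends without an arrival at a home state with probability at most $1-1/(8LB)$. So at most $8LB$ pairs are started before such an arrival, in expectation. Each has at most $4k\Lambda$ bad visits in expectation, and the total is at most $W$.
\end{proof}

\textit{Fixing $\eta$.} By the definitions,
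\[
W=512\,k^3\Lambda^2L^2\lceil1/\gamma\rceil\le A\ln^3(1/\eta),\qquad\text{where } A=C_0\,q^9L^{11}\tau^{-7}
\]
and $C_0\ge1$ is an absolute constant. Take $\eta=(\eps\delta/(648A))^2$, which is at most $1/(2\Lambda)$. This gives the stated bound on $W$. Since $\ln^3(1/\eta)\le216/\sqrt\eta$, it also gives $\eta W/\eps\le\delta/3$.

\textit{Time at bad hypotheses.} The rule never leaves a hypothesis at distance zero from $f$. Once it arrives at the entry of a tight leaf that retains $f$, it holds no bad hypothesis until one of the tests answers high. Each test in this period starts at its entry, so it answers high with probability at most $\eta$, by Claims~\ref{clm:behavior} and~\ref{clm:test}. At most $s$ tests start before time $s$. So the expected number of such departures before time $s$ is at most $\eta s$. Apply Claim~\ref{clm:home} at time zero and after each departure. For every initial hypothesis we get
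\begin{equation}\label{eq:bad}
\sum_{t<s}\Pr[h_t\text{ is bad}]\le\frac W\eps(1+\eta s)\le\frac W\eps+\frac{\delta s}{3}.
\end{equation}
This proves the first part.

\textit{A fixed time.} Because of Line~\ref{line:lazy}, the transition matrix of $(h_t)$ has the form $(I+Q)/2$ for a stochastic matrix $Q$. So $h_t$ is distributed as the state after $\mathrm{Bin}(t,1/2)$ steps of $Q$. The total variation distance between $\mathrm{Bin}(t,1/2)$ and $\mathrm{Bin}(t+1,1/2)$ is half of the largest atom of $\mathrm{Bin}(t,1/2)$, which makes it at most $1/(2\sqrt t)$. Hence, for all $j\ge0$,
\[
\Pr[h_t\text{ is bad}]\le\Pr[h_{t+j}\text{ is bad}]+\frac{j}{2\sqrt t}.
\]
Average over $j<s$, and apply \eqref{eq:bad} to the chain started at $h_t$. This gives
\[
\Pr[h_t\text{ is bad}]\le\frac{W}{\eps s}+\frac\delta3+\frac{s}{4\sqrt t}.
\]
Take $s=\lceil3W/(\eps\delta)\rceil\le4W/(\eps\delta)$. For $t\ge16W^2/(\eps^2\delta^4)$, the right side is at most $\delta/3+\delta/3+\delta/4<\delta$. This proves the second part.

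\textit{Separated classes.} A tight leaf contains distinct hypotheses within $2\eps$ of each other. Under the assumption of the third part there are therefore no tight leaves. Then $f$ is the only home state and all other hypotheses are bad, so Claim~\ref{clm:home} bounds the time to reach $f$. \qed

\section{Proof of the converse}\label{apx:converse}
Inner products and norms in this section are those of $L^2(\cD)$. Let $d$ be as in Theorem~\ref{thm:converse}. Given $\psi:\cX\to[-1,1]$, say that $G\subseteq\cH$ is \emph{spread around $\psi$} if
\[
\|f-\psi\|^2>\eps\quad\text{for all }f\in G,\qquad
|\langle f-\psi,g-\psi\rangle|\le1/d\quad\text{for all distinct }f,g\in G .
\]
The first claim is a version of the characterization in \cite{szorenyi,feldman12}.

\begin{claim}\label{clm:spread}
If no subclass of size $d$ is spread around any $\psi$, then $\cH$ has a $(17d^3,1/(32d),\eps)$-SQ learner.
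\end{claim}
\begin{proof}
Start with $\psi=0$. In each round choose an inclusion-maximal $G$ that is spread around $\psi$. Then $|G|<d$. For each $g\in G$, estimate $\langle f-\psi,g-\psi\rangle$ to within $1/(4d)$, where $f$ is the target. The function $(y-\psi(x))(g(x)-\psi(x))$ takes values in $[-4,4]$, so this is one query of tolerance $1/(32d)$.

Suppose that all estimates have absolute value at most $3/(4d)$. Then all the inner products have absolute value at most $1/d$. In particular $f\notin G$, since $\eps>1/d$. By maximality, $\|f-\psi\|^2\le\eps$. Output $\sign(\psi)$. It errs only where $|f-\psi|\ge1$, so its error is at most $\eps$.

Otherwise we know some $g\in G$ and a sign $\sigma$ with $\sigma\langle f-\psi,g-\psi\rangle\ge1/(2d)$. Replace $\psi$ by $\psi+\sigma(g-\psi)/(8d)$, clipped to $[-1,1]$. Clipping does not increase the distance to $f$. So $\|f-\psi\|^2$ decreases by at least
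\[
\frac{1}{8d^2}-\frac{4}{64d^2}=\frac1{16d^2}.
\]
It starts at $1$, so with valid answers there are at most $16d^2+1$ rounds. We stop after that many rounds in any case, and pad with constant queries.
\end{proof}

\begin{claim}\label{clm:memory}
Let $G$ have size $d$ and be spread around $\psi$. A branching program of length $m$ and width $d^c$ identifies a uniformly random target in $G$ with probability less than $1/10$.
\end{claim}
\begin{proof}
We follow the method of \cite{raz17,grt}. Put
\[
M=100m,\qquad r=6c+2,\qquad K=d^{1/6}.
\]
By the choice of $d$ we have $d^{1/3}\ge M^{2r+5}$ and $K\ge M^3$. The Gram matrix of the functions $f-\psi$ has diagonal entries at most $4$, and its other entries are at most $1/d$ in absolute value. Hence, for all real coefficients $z_f$,
\begin{equation}\label{eq:gram}
\Big\|\sum_{f\in G}z_f(f-\psi)\Big\|^2\le5\sum_{f\in G}z_f^2 .
\end{equation}

\textit{A reference run.} Draw $x\sim\cD$, and give it the label $y$ with probability $p(y|x)=(1+y\psi(x))/2$. Write $\E_0$ for expectations when the program reads such examples, and let $\pi_t$ be the distribution of its state at time $t$. Call $(x,y)$ \emph{rare} if $p(y|x)<1/M$. Define $\rho_f(x,y)=0$ on rare examples, and on the others define
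\begin{equation}\label{eq:rho}
\rho_f(x,y)=\frac{\one[y=f(x)]}{p(y|x)}=1+\frac{y\,(f(x)-\psi(x))}{2p(y|x)} .
\end{equation}
Note that $0\le\rho_f\le M$.

\textit{Stopping the true run.} Let $\kappa_t(v'|v,x,y)$ be the transition probabilities of the program. Set $\mu^f_0=\pi_0$ and
\[
\tilde\mu^f_{t+1}(v')=\sum_v\mu^f_t(v)\,\E_0\big[\rho_f(x,y)\,\kappa_t(v'|v,x,y)\big].
\]
Set $\mu^f_{t+1}(v')=\tilde\mu^f_{t+1}(v')$ if this is at most $K\pi_{t+1}(v')$, and $\mu^f_{t+1}(v')=0$ otherwise. Thus we stop the run with target $f$ when it meets a rare example or enters a state of the second kind, and $\mu_t^f(v)$ is the probability of reaching $v$ without being stopped. We have $\mu^f_t\le K\pi_t$ and $\tilde\mu^f_t\le KM\pi_t$. In particular, states with $\pi_t(v)=0$ can be ignored.

\textit{A moment bound.} Fix $F\subseteq G$ with $|F|\ge d^{2/3}$. Let $a_t(v)$ be the average of $\mu^f_t(v)/\pi_t(v)$ over $f\in F$, and define $\tilde a_t$ in the same way from $\tilde\mu_t^f$. Let $\Phi(a)=\max\{1,a\}^r$, which is convex and nondecreasing. We show that, for $1\le t\le m$,
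\begin{equation}\label{eq:moment}
\sum_v\pi_t(v)\,\Phi(\tilde a_t(v))\le e^2 .
\end{equation}
Fix a state $v$ at time $t$, and put
\[
z_f=\frac{\mu_t^f(v)}{|F|\,\pi_t(v)},\qquad
\xi=\sum_{f\in F}z_f(f-\psi),\qquad
a'(v,x,y)=\sum_{f\in F}z_f\rho_f(x,y).
\]
Since $z_f\le K/|F|$, inequality \eqref{eq:gram} gives $\|\xi\|^2\le5K^2/|F|\le5d^{-1/3}$. By \eqref{eq:rho},
\[
a'\le a_t(v)+\frac{M|\xi(x)|}{2}\qquad\text{and}\qquad a'\le Ma_t(v).
\]
Use the first bound when $|\xi(x)|\le2/(Mrm)$, and the second one otherwise. By Markov's inequality, the second case has probability at most $\frac54M^2r^2m^2d^{-1/3}$. This is at most $M^{-r}/m$, because $r^2\le M^r$, $\frac54m^3\le M^3$ and $d^{1/3}\ge M^{2r+5}$. Therefore
\[
\E_0[\Phi(a')\mid v]\le\left(\Big(1+\frac1{rm}\Big)^r+\frac1m\right)\Phi(a_t(v))\le e^{2/m}\,\Phi(a_t(v)).
\]
In the reference run, $\tilde a_{t+1}(v')$ is the conditional expectation of $a'$ given that the next state is $v'$. By Jensen's inequality, $\E_0[\Phi(\tilde a_{t+1})]\le e^{2/m}\E_0[\Phi(a_t)]$. Since $a_0=1$ and $a_t\le\tilde a_t$, this proves \eqref{eq:moment}.

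\textit{The run is seldom stopped.} Let the target be uniform in $G$, and fix a time $t$. For each $x$ at most one label is rare. So, by \eqref{eq:gram}, the probability of a rare example is at most
\[
\frac1M+\frac12\Big\|\frac1d\sum_{f\in G}(f-\psi)\Big\|\le\frac1M+\frac12\sqrt{\frac5d}\le\frac1M+\frac MK .
\]
Next let $F_v=\{f\in G:\tilde\mu^f_t(v)>K\pi_t(v)\}$. The probability of being stopped on entering $v$ is at most $KM\pi_t(v)|F_v|/d$. The states with $|F_v|<d^{2/3}$ contribute at most $KMd^{-1/3}=M/K$ in total. For any other state, apply \eqref{eq:moment} with $F=F_v$. Then $\tilde a_t(v)>K$, and so $\pi_t(v)\le e^2K^{-r}$. There are at most $d^c=K^{r-2}$ states, so these contribute at most $e^2M/K$.

Summing over the $m$ steps, the run is stopped with probability at most
\[
m\left(\frac1M+\frac{10M}{K}\right)\le\frac1{50}.
\]
Finally, $\mu^f_m\le K\pi_m$. So the probability that the run is not stopped and identifies the target is at most $K/d\le1/100$. The sum of the two bounds is less than $1/10$.
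\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
If the first alternative fails, Claim~\ref{clm:spread} gives a subclass $G$ of size $d$ that is spread around some $\psi$. For distinct $f,g\in G$,
\[
\dist(f,g)=\frac{\|f-g\|^2}{4}>\frac{2\eps-2/d}{4}\ge\frac\eps4 .
\]
So an output with error at most $\eps/8$ identifies the target, as the member of $G$ nearest to it. Now apply Claim~\ref{clm:memory}.
\end{proof}

\section{Correctness of the rule for binary weights}\label{apx:binary}
\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Let $w^*$ be the target weights and let $f=h_{w^*}$. For every $w$ and $i$ we have $\E[h_w(x)x_i]=\lambda w_i$, where
\[
\lambda=2^{-(n-1)}\binom{n-1}{(n-1)/2}\ge\frac1{\sqrt{2n}}=\gamma .
\]
For $y=f(x)$ we have $y\,\one[h_w(x)\ne y]=(f(x)-h_w(x))/2$. Hence
\begin{equation}\label{eq:binary}
\E\big[y\,x_iw_i\,\one[h_w(x)\ne y]\big]=\frac{\lambda\,(w_iw_i^*-1)}{2}.
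\end{equation}
This is $0$ if $w_i=w_i^*$, and $-\lambda$ otherwise. So, given a mistake, the event $yx_i\ne w_i$ has probability exactly $1/2$ if $w_i$ is correct, and at least $1/2+\gamma/2$ if it is wrong. This holds whatever the other weights are, and in particular whatever the register holds. As in the proof of Claim~\ref{clm:test}, a count that starts from $(i,0,0)$ leaves $w_i$ wrong with probability at most $e^{-k\gamma^2/8}\le1/(2n)$.

From any state, within $nk$ mistakes the rule reaches $w^*$ or ends a sweep. In the latter case it starts a complete sweep with probability at least $1/2$. With probability at least $1/2$, that sweep either meets $w^*$ or leaves all of the first $n-b$ weights correct. When it ends, the register receives the last $b$ target weights with probability at least $2^{-b-1}$.

Thus, from any state, the rule reaches $w^*$ within $2nk$ mistakes with probability at least $2^{-b-3}$. The expected number of mistakes is at most $16nk2^b\le32n^2k^3=O(n^5\log^3n)$. By \eqref{eq:binary}, every $w\ne w^*$ has error at least $\gamma$, so each mistake takes at most $\sqrt{2n}$ examples in expectation. At $w^*$ there are no mistakes. An update rewrites the register and at most one other weight.
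\end{proof}

\section{Randomized statistical query learners}\label{apx:derand}
The following reduction uses randomized rounding of the answers, as in \cite{ilps}.

\begin{claim}\label{clm:derand}
Suppose that a randomized algorithm asks $q$ queries of tolerance $\tau$ and achieves error $\eps$ with probability at least $2/3$, for every $f\in\cH$ and every valid oracle. Then $\cH$ has a deterministic $\big(L(q+1),\ \min\{\tau/(12q),\eps/2\},\ 2\eps\big)$-SQ learner.
\end{claim}
\begin{proof}
A \emph{seed} consists of the coins of the algorithm and independent uniform shifts $\zeta_1,\dots,\zeta_q\in[0,\tau)$. Round the $i$th answer to the nearest point of $\zeta_i+\tau\mathbb{Z}$ before passing it to the algorithm.

Fix $f$, and consider the run in which the exact values are rounded. Its answers are valid, so it succeeds with probability at least $2/3$. Its $i$th query does not depend on $\zeta_i$. So the value of this query is within $\tau/(12q)$ of a rounding boundary with probability at most $1/(6q)$. Hence, with probability at least $1/2$ over the seed, the run succeeds and is unchanged by any errors of size at most $\tau/(12q)$ in the answers.

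Since $|\cH|2^{-L}<1$, there are $L$ fixed seeds such that for every $f$ at least one of them has this property. Run the algorithm with each of them. Estimate the error of each output to within $\eps/2$ by one more query, and return the output with the smallest estimate.
\end{proof}

\end{document}
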